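\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Tan}{Tan}

\title{Quantized Belief Propagation\\ below the Kesten--Stigum Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many bits per message are needed to infer the root of a deep regular tree from its leaves in the $q$-state Potts model, when the reconstruction threshold lies \emph{below} the Kesten--Stigum bound. This is the case for every $q\geq5$ and every degree. Restricting the messages to $L$ symbols is shown to move the threshold by an amount of order exactly $L^{-2/(q-1)}$. Equivalently, $\frac{q-1}{2}\log_2(1/\delta)+O(1)$ bits are necessary and sufficient at distance $\delta$ from the threshold. The converse covers all randomized rules, which may differ from vertex to vertex. In particular, the conjecture of Evans, Kenyon, Peres, and Schulman that no finite alphabet attains the threshold, previously proved for the binary symmetric model, also holds for these models, whose threshold is not known explicitly. The proof converts compression loss into channel noise on sparse subtrees. We also show that a shift of $O(L^{-2})$ suffices whenever the Kesten--Stigum bound is tight, so that the cost of quantization depends on the nature of the phase transition.
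\end{abstract}

\section{Introduction}
Belief propagation (BP) is a basic tool for inference in graphical models, and its behavior on trees governs the limits of tasks such as community detection and phylogenetic reconstruction~\cite{MM,Decelle,EKPS}. The standard test case is the \emph{reconstruction problem}. A color is broadcast from the root of a $d$-ary tree through noisy edges, and must be guessed from the colors of distant leaves. BP solves this problem optimally, and it beats blind guessing when the edge correlation $\theta$ exceeds a threshold $\theta_\star$.

BP exchanges real vectors, whereas an implementation must use a finite message alphabet. Every vertex then discards some information, and the losses accumulate over an unbounded number of levels. Evans, Kenyon, Peres, and Schulman~\cite{EKPS} conjectured, for two colors, that no finite alphabet permits reconstruction all the way to $\theta_\star$. Mossel~\cite{Mossel98} treated a class of one-bit rules. Jain, Koehler, Liu, and Mossel~\cite{JKLM} proved the conjecture on regular trees, and showed that $L$ symbols move the threshold by an amount between two inverse powers of $L$.

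That result has three restrictions: $i)$ it concerns the binary symmetric model; $ii)$ its two exponents are not matched; and $iii)$ all vertices of a level use the same rule. The first restriction is essential to the method. With two colors, $\theta_\star$ equals the Kesten--Stigum (KS) value $d^{-1/2}$~\cite{KS,BRZ}. Near this value the posteriors are almost uniform, BP is almost linear, and good messages are almost Gaussian.

With more colors the situation changes. Reconstruction can be possible below the KS value~\cite{Mossel01,MM}, and Sly~\cite{Sly} proved that this happens for every $q\geq5$ and every $d\geq2$. The information then jumps at the threshold, and the recursion remains nonlinear. No formula is known for $\theta_\star$ or for the critical law of the posterior. To our knowledge, it has been open whether finite alphabets must lose anything at such a threshold, and at what rate.

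We answer both questions. Our results are as follows.
\begin{itemize}
\item Whenever $\theta_\star<d^{-1/2}$, every algorithm with $L$-symbol messages fails up to distance $cL^{-2/(q-1)}$ above $\theta_\star$. The rules may be randomized and vertex dependent.
\item BP with a uniform quantizer succeeds from distance $CL^{-2/(q-1)}$ onward. The order of the shift is therefore determined, without logarithmic factors.
\item For every $q$, a scalar rule succeeds at distance $O(L^{-2})$ above the KS value. Hence, for $q\geq3$, the shift has order $L^{-2/(q-1)}$ if and only if the KS bound is not tight.
\end{itemize}

The proof uses several known ideas. We compare observations through the \emph{less noisy} order~\cite{KM} in its $\chi^2$ form~\cite{MP}, which was applied to BP on trees in~\cite{GRP}. The extinction of weak information below the KS value is the phenomenon identified in~\cite{JM}. Trading a local improvement for a change of the global parameter is in the spirit of the enhancement method in percolation~\cite{AG}. Gaussian approximation at small scales, and the multiplication of roughness under convolution, appear in the study of self-similar measures~\cite{Hochman,Kittle}. The main new device is a sparse subtree on which exact inference produces a $(q-1)$-dimensional posterior, while extra noise on all its edges has a bounded total effect.

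\vspace*{10pt}
{\bf Notation}. We set $n=q-1$ and $\HH=\{x\in\mathbb{R}^q:\one^\top x=0\}$. Log-likelihood vectors and functions of the color matter only up to additive constants, and are regarded as elements of $\HH$. The vector $p(x)$ has entries $e^{x_a}/\sum_b e^{x_b}$, and $u=p(0)$ is the uniform distribution. The symbol $\odot$ is the entrywise product, and $\|\cdot\|$ is the Euclidean or the induced norm. For a signed measure, $\|\cdot\|_1$ is its total variation mass. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $q$ and $d$ and may change from line to line.

\section{Background}
Fix $q\geq2$ and $d\geq2$, and consider the complete $d$-ary tree of height $h$. The root has a uniform color in $\{1,\ldots,q\}$. Each child obtains its color from its parent, independently, through the channel
\begin{equation}
M=M_\theta=\theta I+(1-\theta)\,\one\one^\top/q,\qquad 0\leq\theta\leq1 .
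\end{equation}
Reconstruction is possible if the best probability of guessing the root color from the leaf colors does not tend to $1/q$ as $h\to\infty$. Let $\theta_\star$ be the infimum of the values of $\theta$ for which this holds. It is classical that $1/d\leq\theta_\star\leq d^{-1/2}$, by percolation and by~\cite{KS}, respectively.

\begin{assumption}[{\bf Threshold below the KS value}]\label{as:KS}
The pair $(q,d)$ satisfies $\theta_\star<d^{-1/2}$.~\hfill$\square$
\end{assumption}

By~\cite{Sly}, Assumption~\ref{as:KS} holds for all $q\geq5$ and $d\geq2$. We need no other information about $\theta_\star$.

\subsection{Message Passing with a Finite Alphabet}
In an \emph{$L$-symbol algorithm}, each vertex produces a message in $\{1,\ldots,L\}$. A leaf computes it from its color, and any other vertex computes it from the messages of its children. The rules may use independent randomness and may depend on the vertex, on $h$, and on $\theta$. We define $\theta_L$ in the same way as $\theta_\star$, using the best guess based on the root message of the best $L$-symbol algorithm. For $L\geq2$ we have $\theta_\star\leq\theta_L\leq1$.

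Both quantities are thresholds. Indeed, for $0\leq t\leq1$,
\begin{equation}\label{eq:mix}
M_{t\theta}=tM_\theta+(1-t)M_0 .
\end{equation}
A vertex can therefore emulate the weaker channel by replacing each incoming message, with probability $1-t$, by an independent sample from its marginal law.

\begin{example}[{\bf Quantized BP}]\label{ex:qbp}
\normalfont
Let $L\geq q$, and partition the probability simplex into at most $L$ cells of diameter at most $CL^{-1/n}$. Each leaf sends its color. Every other vertex computes the exact posterior of its color given the incoming messages, and sends the index of the cell that contains it.~\hfill$\square$
\end{example}

\subsection{Experiments and the Likelihood Recursion}
An \emph{experiment} $W$ is a channel from a color $\sigma$ to an observation $Y$ with finitely many values. We write $X$ for the posterior of $\sigma$ under the uniform prior. If $X$ has positive entries, its log-likelihood $\Lambda\in\HH$ is defined by $p(\Lambda)=X$. The information in $W$ is
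\begin{equation}
\chi(W)=\E\|X-u\|^2 .
\end{equation}
Since $\|X-u\|^2\leq\max_aX_a-1/q\leq\|X-u\|$, the advantage over blind guessing tends to zero exactly when $\chi$ does. An experiment is \emph{symmetric} if the law of $X$ is invariant under permutations of the colors.

We use four operations. The experiment $W\circ M$ passes the color through $M$ and then applies $W$. The product $W\otimes W'$ makes two conditionally independent observations. The erased experiment $W^{(t)}$ applies $W$ with probability $t$ and reports an erasure otherwise. A \emph{garbling} of $W$ outputs a randomized function of its observation. One step of BP is
\begin{equation}
T_\theta(W_1,\ldots,W_d)=\bigotimes_{i=1}^d\,(W_i\circ M_\theta),
\end{equation}
abbreviated to $T_\theta W$ when all arguments equal $W$. In terms of log-likelihoods,
\begin{equation}\label{eq:rec}
\Lambda=\sum_{i=1}^dF(\Lambda_i),\qquad\text{where } p(F(x))=M_\theta\,p(x).
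\end{equation}
Let $\beta_m(\theta)$ be the experiment that observes all colors at depth $m$. It is symmetric, and $\beta_{m+1}(\theta)=T_\theta\beta_m(\theta)$ is a garbling of it.

Under Assumption~\ref{as:KS}, fix a compact interval $\Theta\subset(0,d^{-1/2})$ with $\theta_\star$ in its interior. Except in Theorem~\ref{th:KS}, all channel parameters belong to $\Theta$. Let $\kappa>0$ be the smallest entry of $M_\theta$ over $\Theta$, and put
\begin{equation}
\rho=1-\kappa,\qquad \cP=\{x\in\HH:\ \min_ap_a(x)\geq\kappa\}.
\end{equation}
The set $\cP$ is compact, and it contains $0$ and $F(\HH)$.

A \emph{finite tree} is a finite rooted tree in which each vertex has $d$ children or none. Its leaves may have different depths. Given experiments at the leaves, repeated application of $T_\theta$ defines the \emph{root experiment}. The \emph{weight} of a finite tree is
\begin{equation}
\wt(\cT)=\sum_{v\in\cT}\rho^{\,\mathrm{depth}(v)} .
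\end{equation}

\subsection{Properties of the Explained Variance}
Let $\E_x$ denote expectation when $\sigma$ has prior $p(x)$. For $x,f\in\HH$, define
\begin{equation}
V_W(x,f)=\mathrm{Var}_x\big(\E_x[f(\sigma)\,|\,Y]\big).
\end{equation}
This is a positive semidefinite quadratic form in $f$. An inequality holds \emph{on $\cP$} if it holds for all $x\in\cP$ and $f\in\HH$. We write $W\preceq W'$ if $V_W\leq V_{W'}$ on $\cP$. This is the less noisy order, restricted to the priors needed here.

\begin{property}[{\bf Comparison rules}]\label{pr:rules}
Let $p=p(x)$ and $\nu=p\odot(f-\langle p,f\rangle\one)$. Then
\begin{align}
V_W(x,f)&=q\,\E\frac{\langle\nu,X\rangle^2}{\langle p,X\rangle},\qquad V_{W^{(t)}}=t\,V_W,\label{eq:V}\\
V_{W\circ M}(x,f)&=V_W\big(F(x),F'(x)f\big)=q\theta^2\,\E\frac{\langle\nu,X\rangle^2}{\langle Mp,X\rangle},\label{eq:edge}\\
V_{W\otimes W'}(x,f)&=V_{W'}(x,f)+\E_xV_W(x+\Lambda',f),\label{eq:prod}
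\end{align}
where $\Lambda'$ is the log-likelihood of $W'$. If $W$ is a garbling of $W'$, then
\begin{equation}\label{eq:garb}
V_{W'}(x,f)-V_W(x,f)=\E_x\left(\frac{\langle p\odot f,X'\rangle}{\langle p,X'\rangle}-\frac{\langle p\odot f,X\rangle}{\langle p,X\rangle}\right)^2 .
\end{equation}
Both $\chi$ and $T_\theta$ are monotone under $\preceq$. If $W$ is symmetric, then
\begin{equation}\label{eq:sym}
V_W\geq c\,\chi(W)\|f\|^2\quad\text{on }\cP .
\end{equation}
\end{property}

\begin{property}[{\bf Extinction of weak information}]\label{pr:weak}
There is $\chi_0>0$ such that, for all $\theta\in\Theta$, the condition $\chi(W)\leq\chi_0$ implies $\chi(T_\theta^jW)\to0$ as $j\to\infty$.
\end{property}

\begin{property}[{\bf Cost of additional noise}]\label{pr:noise}
Let $B_\theta$ be the root experiment of a finite tree $\cT$ with fixed leaf experiments. For $\theta,\theta'\in\Theta$,
\begin{equation}
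V_{B_\theta}\leq V_{B_{\theta'}}+C\,|\theta-\theta'|\,\wt(\cT)\,\|f\|^2\quad\text{on }\cP .
\end{equation}
\end{property}
\begin{IEEEproof}
The three properties are proved in Appendix~\ref{app:props}.
\end{IEEEproof}

\section{Reconstruction Threshold with Finite Alphabets}
Our main result gives the order of the gap between the two thresholds.

\begin{theorem}[{\bf Threshold shift}]\label{th:main}
Under Assumption~\ref{as:KS}, and in particular for every $q\geq5$ and $d\geq2$, there are constants $c,C>0$, depending only on $q$ and $d$, such that for all $L\geq2$,
\begin{equation}\label{eq:main}
c\,L^{-2/(q-1)}\ \leq\ \theta_L-\theta_\star\ \leq\ C\,L^{-2/(q-1)} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}, which uses the facts collected in Appendix~\ref{app:rec}.
\end{IEEEproof}

\subsection{Comments on Theorem~\ref{th:main}}
The quantity $L^{-2/(q-1)}$ is the order of the mean-square distortion of an $L$-point quantizer for a smooth law in dimension $q-1$~\cite{GL}. The theorem says that this distortion acts like an additional channel noise of the same order. For the upper bound the comparison is short. The converse faces three difficulties.

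\emph{--- A single vertex may lose nothing.} The incoming messages are already discrete, and their joint posterior may take fewer than $L$ values. We therefore compare the algorithm with exact BP on a subtree whose depth grows with $L$. A complete subtree would have too many edges over which to spread the loss. We construct a sparse one of bounded weight that still forces a distortion of order $L^{-2/(q-1)}$.

\emph{--- The loss may be confined to some directions.} A quantizer can be very accurate for one function of the color and coarse for the others. We show that two steps of BP, with informative siblings, spread a loss in any direction to all directions. This step uses the nonlinearity of BP, and it requires the information to be bounded away from zero. Assumption~\ref{as:KS} provides that bound through Property~\ref{pr:weak}.

\emph{--- Some messages may be degenerate.} A vertex may send nothing, or only test one color against the rest. Such a message falls short of BP by a constant. We use this margin to add side information that removes the degeneracy.

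The constant $c$ in \eqref{eq:main} comes from compactness arguments and is not explicit.

\section{Illustrative Examples and Bit Budgets}
Let $b(\delta)$ be the smallest value of $\log_2L$ for which reconstruction is possible at $\theta_\star+\delta$. Under Assumption~\ref{as:KS}, Theorem~\ref{th:main} gives
\begin{equation}
b(\delta)=\frac{q-1}{2}\log_2\frac1\delta+O(1),\qquad\delta\downarrow0 .
\end{equation}
Above the KS value a single real statistic is enough, and far fewer bits are needed.

\begin{theorem}[{\bf Scalar messages above the KS value}]\label{th:KS}
For all $q,d\geq2$ there is $C$ such that $\theta_L\leq d^{-1/2}+CL^{-2}$ for all $L\geq2$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:KS}.
\end{IEEEproof}
Thus, for $q\geq3$, Assumption~\ref{as:KS} is necessary as well as sufficient for \eqref{eq:main}.

\begin{example}[{\bf Three, four, and five colors}]
\normalfont
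The KS bound is tight for $q=3$ and large $d$~\cite{Sly} and, by a recent preprint~\cite{Four}, for $q=4$ and all $d\geq2$. In these cases $b(\delta)\leq\frac12\log_2(1/\delta)+O(1)$. For $q=5$ and every $d\geq2$, we have instead $b(\delta)=2\log_2(1/\delta)+O(1)$. The fifth color multiplies the leading term of the bit budget by at least four.~\hfill$\square$
\end{example}

\section{Conclusion}
For Potts models whose reconstruction threshold lies below the KS value, $L$-symbol messages shift the threshold by order $L^{-2/(q-1)}$. Uniformly quantized BP attains this order, and no choice of vertex-dependent rules improves it. When the KS bound is tight, we have proved only the upper bound $O(L^{-2})$. Natural further questions concern the leading constant in \eqref{eq:main}, channels without color symmetry, and Galton--Watson trees.

\appendices

\section{Useful Facts on the Recursion}\label{app:rec}
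\subsection{The Edge Map}
The map $p\mapsto Mp=\theta p+(1-\theta)u$ is affine and invertible. Hence $F$ is an analytic diffeomorphism of $\HH$ onto a bounded open set, and it commutes with color permutations. Its first two derivatives are bounded on $\HH$, and $F'(x)^{-1}$ is bounded on bounded sets, uniformly over $\Theta$. Up to an additive constant,
\begin{equation}\label{eq:Fprime}
(F'(x)f)_b=\sum_a\frac{M_{ba}\,p_a}{(Mp)_b}\,f_a,\qquad p=p(x).
\end{equation}
Each row of this stochastic matrix dominates $\kappa p$. Therefore $F$ contracts the norm $\max_ax_a-\min_ax_a$ on $\HH$ by the factor $\rho$. In particular, a change $y$ in the log-likelihood at depth $j$ of a finite tree changes the root log-likelihood by at most $C\rho^j\|y\|$.

For nonzero $\ell,f\in\HH$, we claim that
\begin{equation}\label{eq:twist}
\langle\ell,F'(x)f\rangle=\frac{P(p)}{\prod_b(Mp)_b},\qquad P\text{ a nonzero homogeneous polynomial of degree }q .
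\end{equation}
Only $P\neq0$ needs proof. The linear forms $(Mp)_b$ are pairwise nonproportional. If $P=0$ and $\ell_b\neq0$, then $(Mp)_b$ must divide $(M(p\odot f))_b$. Since $M$ has positive entries, this makes $f$ constant, a contradiction. In particular, for $f\neq0$ the vectors $F'(x)f$, $x\in\HH$, span $\HH$.

Let $\Omega_0\subset\HH$ be a closed ball that contains all sums of $2d$ points of $\cP$. Let $\Omega$ be the concentric closed ball whose radius is larger by $2$.

\subsection{Richness}
The \emph{richness} of a random probability vector $X$ is
\begin{equation}
R(X)=\min_P\ \E\,P(X)^2,
\end{equation}
where $P$ ranges over the homogeneous polynomials of degree $q$ whose coefficient vector has unit norm. We use the same term for the corresponding experiment or log-likelihood. Richness is continuous under weak convergence.

Richness decreases by at most a constant factor under either of the following operations: $i)$ a change of measure whose density is bounded below; $ii)$ replacing $X$ by $BX/\one^\top BX$, where $B$ is a nonnegative matrix with $\|B\|$ and $\|B^{-1}\|$ bounded. The second statement holds because the linear map $P\mapsto P\circ B$ has a bounded inverse. It covers the maps $\Lambda\mapsto\Lambda+y$ and $\Lambda\mapsto F(\Lambda)+y$ for bounded $y$.

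Applying the definition to $\langle\ell-a\one,X\rangle(\one^\top X)^{q-1}$, with $a=\E\langle\ell,X\rangle$, gives
\begin{equation}\label{eq:richvar}
\mathrm{Var}\langle\ell,X\rangle\geq c\,R(X)\|\ell\|^2,\qquad\ell\in\HH .
\end{equation}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
Section~\ref{sec:ach} proves the upper bound. Section~\ref{sec:lemmas} states the two lemmas behind the converse. Section~\ref{sec:upgrade} removes degenerate messages, and Sec.~\ref{sec:ind} shows that every $L$-symbol algorithm is dominated by BP on a subcritical channel.

\subsection{The Upper Bound}\label{sec:ach}
Let $\delta=C_0L^{-2/n}$, $\theta'=\theta_\star+\delta$, $\theta=\theta_\star+2\delta$, and $t=\theta'/\theta\leq1-\delta$, with $C_0$ chosen below. We may assume that $L\geq q$ and $\theta\in\Theta$, since the finitely many other values of $L$ are covered by enlarging $C$ in \eqref{eq:main}.

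Write $\beta_m=\beta_m(\theta')$. Reconstruction is possible at $\theta'$, so Property~\ref{pr:weak} gives $\chi(\beta_m)>\chi_0$ for all $m$. Let $\mu_m$ be the experiment formed by the message at height $m$ in Example~\ref{ex:qbp}, run at $\theta$. We show by induction that $\beta_m^{(t)}\preceq\mu_m$. This is clear for $m=0$.

By \eqref{eq:mix}, $\beta_{m+1}$ is a garbling of $T_\theta\beta_m^{(t)}$. Hence the induction hypothesis gives $\beta_{m+1}\preceq T_\theta\mu_m$. For $x\in\cP$, the first ratio in \eqref{eq:garb} is a $C\|f\|$-Lipschitz function of $X'$, and the second is its conditional mean given the cell. Thus, on $\cP$,
\begin{equation}
V_{\mu_{m+1}}\geq V_{\beta_{m+1}}-CL^{-2/n}\|f\|^2\geq t\,V_{\beta_{m+1}} ,
\end{equation}
where the last step follows from \eqref{eq:sym} if $C_0$ is large. Consequently $\chi(\mu_m)\geq t\chi_0$ for all $m$, and $\theta_L\leq\theta$.

\subsection{Two Lemmas}\label{sec:lemmas}
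Given $\theta$ and an experiment $\beta$, consider the complete tree of depth two with parameter $\theta$. Let $G(W)$ be its root experiment when one leaf carries $W$ and all other leaves carry $\beta$. Thus $G(\beta)=T_\theta^2\beta$.

\begin{lemma}[{\bf Losses spread to all directions}]\label{lem:spread}
There are $m_0\geq1$ and $\delta_0,\alpha,\gamma\in(0,1)$ with the following property. Let $\theta,\theta'$ be within $\delta_0$ of $\theta_\star$. Let $\beta=\beta_m(\theta')$, where $m\geq m_0$ and $\chi(\beta)\geq\chi_0$. Then:
\begin{itemize}
\item[$i)$] $R(\beta)\geq2\alpha$.
\item[$ii)$] If $W\preceq\beta$ and $R(W)\leq\alpha$, then $V_{G(\beta)}\geq V_{G(W)}+\gamma\|f\|^2$ on $\cP$.
\item[$iii)$] If $W$ is a garbling of $W'$, then $V_{G(W')}\geq V_{G(W)}+\gamma\,\E\|X'-X\|^2\,\|f\|^2$ on $\cP$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:spread}.
\end{IEEEproof}

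\begin{lemma}[{\bf Sparse trees with full-dimensional posteriors}]\label{lem:sparse}
For every $\alpha'>0$ there are $c_1,C_1>0$ such that, for every $L$, some finite tree $\cT$ with $\wt(\cT)\leq C_1$ has the following property. Let $\theta\in\Theta$, and let each leaf carry any experiment with richness at least $\alpha'$ and log-likelihood in $\Omega_0$. Then the root posterior $X$ satisfies
\begin{equation}
\E\min_{y\in\mathcal{C}}\|X-y\|^2\geq c_1L^{-2/n}
\end{equation}
for every set $\mathcal{C}$ of at most $L$ points.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sparse}.
\end{IEEEproof}

\subsection{Removing Degenerate Messages}\label{sec:upgrade}
Let $\beta$ be as in Lemma~\ref{lem:spread}. Let $\widehat W$ be the root experiment of a complete tree of depth two whose leaf experiments are all $\preceq\beta$. We claim that $\widehat W$ is a garbling of an experiment $\widetilde W$ such that
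\begin{equation}\label{eq:upgrade}
\widetilde W\preceq T_\theta^2\beta,\qquad R(\widetilde W)\geq\alpha',\qquad\text{the log-likelihood of $\widetilde W$ lies in }\Omega_0,
\end{equation}
where $\alpha'>0$ depends only on $q$ and $d$. Let $W$ be the experiment at the first leaf.

If $R(W)>\alpha$, take $\widetilde W=\widehat W$. Given the other leaf observations, each color of the first leaf has probability at least $\kappa$. Its observation therefore has conditional density at least $q\kappa$ relative to its marginal law. The root posterior is the normalized image of its posterior under a matrix with bounded norm and bounded inverse. Hence $R(\widehat W)\geq c\alpha$.

If $R(W)\leq\alpha$, take $\widetilde W=\beta^{(\gamma)}\otimes\widehat W$. Since $\widehat W\preceq G(W)$, Eq.~\eqref{eq:prod} and Lemma~\ref{lem:spread}$(ii)$ give
\[
V_{\widetilde W}\leq V_{\widehat W}+\gamma\|f\|^2\leq V_{G(\beta)}\quad\text{on }\cP .
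\]
With probability $\gamma$, the log-likelihood of $\widetilde W$ is that of $\beta$ shifted by the bounded log-likelihood of $\widehat W$. Conditioning on the latter and using Lemma~\ref{lem:spread}$(i)$ gives $R(\widetilde W)\geq c\gamma\alpha$.

In both cases the log-likelihood is a sum of at most $2d$ points of $\cP$. This proves \eqref{eq:upgrade}.

\subsection{The Lower Bound}\label{sec:ind}
Let $\delta=c_0L^{-2/n}$, where $c_0\leq\delta_0$ is a small constant. Put $\theta=\theta_\star+\delta$, $\theta'=\theta_\star-\delta$, and $\beta_m=\beta_m(\theta')$. For an $L$-symbol algorithm at $\theta$, let $\mu_v$ be the experiment from the color of $v$ to its message. Consider the statement
\begin{center}
$\mathsf{H}(m)$: there is $h_m$ such that, for every algorithm, $\mu_v\preceq\beta_m$ whenever $v$ has height at least $h_m$.
\end{center}

\subsubsection{Initialization}
Each edge can be regarded as resampling the color uniformly with probability $q\kappa$. All edges into depth $m_0+1$ do so with a constant probability $a>0$. Hence $\beta_{m_0+1}(\theta)$ is a garbling of $\beta_{m_0}(\theta)^{(1-a)}$. Observing a single leaf shows that $\chi(\beta_{m_0}(\theta))\geq\theta^{2m_0}(1-1/q)$. By \eqref{eq:sym} and Property~\ref{pr:noise},
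\[
V_{\beta_{m_0+1}(\theta)}\leq V_{\beta_{m_0}(\theta)}-c\|f\|^2\leq V_{\beta_{m_0}(\theta')}+(C\delta-c)\|f\|^2\quad\text{on }\cP .
\]
Every message at height at least $m_0+1$ is a garbling of $\beta_{m_0+1}(\theta)$. Thus $\mathsf{H}(m_0)$ holds if $c_0$ is small.

\subsubsection{Induction Step}
Suppose that $m\geq m_0$, that $\mathsf{H}(m)$ holds, and that $\beta=\beta_m$ satisfies $\chi(\beta)\geq\chi_0$. Take $\cT$ from Lemma~\ref{lem:sparse}, with $\alpha'$ from \eqref{eq:upgrade}. Let $v$ have height at least $h_m+\mathrm{depth}(\cT)+4$. Embed $\cT$ in the $d$-ary tree with its root at a grandchild $z$ of $v$.

For each leaf $w$ of $\cT$, let $\widehat W_w$ observe the messages of the grandchildren of $w$. By $\mathsf{H}(m)$, it has an enlargement $\widetilde W_w$ satisfying \eqref{eq:upgrade}. Let $B$ be the root experiment of $\cT$ with these leaves. Then $\mu_z$ is a garbling of $B$, and its posterior takes at most $L$ values. By Lemma~\ref{lem:sparse}, the two posteriors have mean-square distance at least $c_1L^{-2/n}$. The other grandchildren of $v$ satisfy $\mathsf{H}(m)$, so Lemma~\ref{lem:spread}$(iii)$ gives
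\begin{equation}\label{eq:gain}
V_{\mu_v}\leq V_{G(\mu_z)}\leq V_{G(B)}-\gamma c_1L^{-2/n}\|f\|^2\quad\text{on }\cP .
\end{equation}

Let $\cT^+$ consist of $v$ and its next two levels, the tree $\cT$ at $z$, and two complete levels below each leaf of $\cT$. Its weight is bounded independently of $L$. Let $B^+_\theta$ be its root experiment when every leaf carries $\beta$. By \eqref{eq:upgrade}, $G(B)\preceq B_\theta^+$.

Since $T_{\theta'}\beta_m=\beta_{m+1}\preceq\beta_m$, induction from the leaves of $\cT^+$ gives $B^+_{\theta'}\preceq\beta_{m+1}$. Property~\ref{pr:noise} and \eqref{eq:gain} now yield
\begin{equation}
V_{\mu_v}\leq V_{\beta_{m+1}}+\big(C\delta-\gamma c_1L^{-2/n}\big)\|f\|^2\quad\text{on }\cP .
\end{equation}
The last term is nonpositive for a choice of $c_0$ that does not depend on $m$ or $L$. This proves $\mathsf{H}(m+1)$.

\subsubsection{Extinction}
Since $\theta'<\theta_\star$, there is a first $m\geq m_0$ with $\chi(\beta_m)<\chi_0$. The induction establishes $\mathsf{H}(m)$ for this $m$. The root message of any algorithm of height $h\geq h_m$ therefore has information at most $\chi(T_\theta^{h-h_m}\beta_m)$. This tends to zero by Property~\ref{pr:weak}, and so $\theta_L\geq\theta_\star+c_0L^{-2/n}$.~\hfill$\blacksquare$

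\section{Proof of Properties~\ref{pr:rules}--\ref{pr:noise}}\label{app:props}
\begin{IEEEproof}[Proof of Property~\ref{pr:rules}]
Under the prior $p$, the observation has density $q\langle p,X\rangle$ relative to its law under $u$, and the posterior is $p\odot X/\langle p,X\rangle$. This gives the first formula in \eqref{eq:V}. On an erasure the conditional mean equals the prior mean, which gives the second.

The color of a child has law $Mp=p(F(x))$. By \eqref{eq:Fprime}, $F'(x)f$ is the conditional mean of $f(\sigma)$ given that color. This gives the first equality in \eqref{eq:edge}. The second follows from \eqref{eq:V}, because $W\circ M$ has posterior $MX$. Equation~\eqref{eq:prod} is the law of total variance, and \eqref{eq:garb} is the orthogonality of nested conditional expectations.

If $W\preceq W'$, then $V_{W\circ M}\leq V_{W'\circ M}$ for \emph{all} $x\in\HH$, since $F(\HH)\subset\cP$. By \eqref{eq:prod}, products preserve such inequalities, so $T_\theta$ is monotone. The quantity $\chi(W)$ is the trace of $V_W(0,\cdot)$, so it is monotone too. Finally, symmetry gives $\E\langle\nu,X\rangle^2=\chi(W)\|\nu\|^2/n$, and $\|\nu\|\geq c\|f\|$ on $\cP$. This proves \eqref{eq:sym}.
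\end{IEEEproof}

\begin{IEEEproof}[Proof of Property~\ref{pr:weak}]
In \eqref{eq:edge} we have $\langle\nu,X\rangle=\langle\nu,X-u\rangle$ and $\langle Mp,X\rangle\geq\kappa$. Hence both $V_{W\circ M}$ and its Lipschitz constant as a function of $p$ are at most $C\chi(W)\|f\|^2$. Add the $d$ children one at a time in \eqref{eq:prod}, with $x=0$. The first bound shows that the posterior from the earlier children is at mean distance at most $C\sqrt{\chi(W)}$ from $u$. The second then gives
\[
\chi(T_\theta W)\leq d\theta^2\chi(W)+C\chi(W)^{3/2}.
\]
The claim follows because $\max_\Theta d\theta^2<1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Property~\ref{pr:noise}]
By \eqref{eq:edge}, $V_{W\circ M_{\theta'}}\geq(1-\varepsilon)V_{W\circ M_\theta}$ for all $W$ and $x$, where $\varepsilon=\min\{1,C|\theta-\theta'|\}$. The right-hand side is the explained variance of an erased experiment. Induction from the leaves, using \eqref{eq:prod}, shows that $B_{\theta'}$ dominates the following experiment: use the parameter $\theta$, cut each edge independently with probability $\varepsilon$, and withhold all observations below the cuts.

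The cuts are independent of the colors and known to the observer. The explained variance is therefore the average over the cut patterns. Cutting an edge into depth $j$ deletes one bounded term from \eqref{eq:rec}. Whatever the other cuts are, this changes the root log-likelihood by at most $C\rho^j$, and the explained variance by at most $C\rho^j\|f\|^2$. Summing over the cuts and taking expectations proves the claim.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:spread}}\label{app:spread}
In this appendix an experiment may be any law of $X$ on the simplex with mean $u$. These laws form a weakly compact set. Formula~\eqref{eq:V} defines $V_W(x,f)$, which is analytic in $(x,f)$ and jointly continuous in $(W,x,f)$.

The function $V_W$ determines $W$. Indeed, expanding \eqref{eq:V} in $t$ along $p=u+t\nu$ yields all moments of $\langle\nu,X\rangle$ of order at least two, for every $\nu\in\HH$, and the first moment is zero.

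To form $T_\theta W$, draw independent $X_1,\ldots,X_d$ from $W$, normalize $y=MX_1\odot\cdots\odot MX_d$, and reweight the law by $q^{d-1}\one^\top y>0$. This operation is weakly continuous in $(\theta,W)$. The same holds for products of $d-1$ factors.

Call a sequence $(\theta_i,\theta_i',m_i)$ \emph{admissible} if $\theta_i,\theta_i'\to\theta_\star$, $m_i\to\infty$, and $\chi(\beta_{m_i}(\theta_i'))\geq\chi_0$. Along a subsequence, $\beta_{m_i-j}(\theta_i')$ converges for every $j\geq0$ to a symmetric law $\bar\beta_j$. These laws satisfy $\chi(\bar\beta_j)\geq\chi_0$ and $\bar\beta_j=T_{\theta_\star}\bar\beta_{j+1}$.

\subsection{Supports of the Limit Laws}
Let $K_j\subset\Omega_0$ be the support of the log-likelihood of $\bar\beta_j$. It is compact, permutation invariant, and has at least two points. With $F$ taken at $\theta_\star$,
\[
K_j=F(K_{j+1})+\cdots+F(K_{j+1})\qquad(d\text{ summands}).
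\]
We prove that
\begin{equation}\label{eq:unique}
\text{an analytic function on $\HH$ that vanishes on $K_0$ vanishes identically.}
\end{equation}
For $y\in K_j$, let $\Tan_j(y)$ be the subspace orthogonal to $\nabla g(y)$ for every smooth $g$ that vanishes on $K_j$. If a smooth map $\psi$ sends $K_i$ into $K_j$, then $\psi'(y)\Tan_i(y)\subset\Tan_j(\psi(y))$. Let $t_j=\max_y\dim\Tan_j(y)$.

Fix all but one of the leaves in $k$ steps of \eqref{eq:rec}, at points of $K_{j+k}$. The resulting map sends $K_{j+k}$ into $K_j$. It is injective and $C\rho^k$-Lipschitz, and its derivative is invertible. Thus $t_j\geq t_{j+1}$. Moreover, $K_j$ has distinct points arbitrarily close together, so it has an accumulation point. A limit of secant directions at that point shows that $t_j\geq1$.

Suppose that $t_{j+1}<n$ is attained at $y$, and put $U=F'(y)\Tan_{j+1}(y)$. Permutations act irreducibly on $\HH$, so some permutation $\pi$ has $\pi U\neq U$. The tangent space of $K_j$ at $F(y)+(d-1)F(\pi y)$ contains $U+\pi U$. Hence $t_j>t_{j+1}$. Starting from index $j+n$, we conclude that $t_j=n$ for all $j$.

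Every point of $K_0$ is generated by $d^k$ points of $K_k$. Replacing one of them by a point with full tangent space moves the result by at most $C\rho^k$. Points with full tangent space are therefore dense in $K_0$. Consequently, if a smooth function vanishes on $K_0$, so does its gradient. By induction all its derivatives vanish there, which proves \eqref{eq:unique}.

\subsection{Propagation of a Gap}
Let $Z_1$ and $Z_2$ be independent, distributed as the log-likelihoods of $((T_\theta\beta)\circ M)^{\otimes(d-1)}$ and $(\beta\circ M)^{\otimes(d-1)}$ under the uniform prior. For a function $\Gamma(x,f)$, define
\begin{equation}
\cS\Gamma(x,f)=\E\,\Gamma\big(F(y_2),\,F'(y_2)F'(y_1)f\big),\qquad y_1=x+Z_1,\quad y_2=F(y_1)+Z_2 .
\end{equation}
A prior in $\cP$ changes the law of an observation by a density of at least $q\kappa$. Two applications of \eqref{eq:edge} and \eqref{eq:prod} therefore give, for $W\preceq W'$,
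\begin{equation}\label{eq:prop}
V_{G(W')}-V_{G(W)}\geq(q\kappa)^2\,\cS(V_{W'}-V_W)\quad\text{on }\cP .
\end{equation}

Now take $\theta=\theta_\star$ and $\beta=\bar\beta_0$. Let $\Gamma$ be analytic, quadratic in $f$, nonnegative on $\cP$, and not identically zero. We claim that
\begin{equation}\label{eq:pos}
\cS\Gamma(x,f)>0\qquad\text{for all }x\in\cP,\ f\neq0 .
\end{equation}
Otherwise the integrand vanishes on the product of the supports of $Z_1$ and $Z_2$. Each support contains the image of $K_0$ under an open analytic map of $\HH$. Applying \eqref{eq:unique} in each variable, we see that the integrand vanishes for all $y_1,y_2\in\HH$.

Fix $y_2$. The zeros of the positive semidefinite form $\Gamma(F(y_2),\cdot)$ form a subspace. By \eqref{eq:twist}, the vectors $F'(y_2)F'(y_1)f$ span $\HH$, so this form is zero. Hence $\Gamma$ vanishes on the open set $F(\HH)\times\HH$, and therefore everywhere. This contradiction proves \eqref{eq:pos}.

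\subsection{Uniform Constants}
If $(i)$ failed for every choice of $m_0,\delta_0,\alpha$, some admissible sequence would have a limit with $R(\bar\beta_0)=0$. This contradicts \eqref{eq:unique}. Fix $\alpha$ for which $(i)$ holds.

If $(ii)$ failed for every choice of $m_0,\delta_0,\gamma$, then \eqref{eq:prop} and compactness would give a limit $\bar\beta_0$, a law $W\preceq\bar\beta_0$ with $R(W)\leq\alpha$, a point $x\in\cP$, and a unit vector $f$ such that $\cS(V_{\bar\beta_0}-V_W)(x,f)=0$. By \eqref{eq:pos}, $V_W=V_{\bar\beta_0}$, so $W=\bar\beta_0$. This contradicts $R(\bar\beta_0)\geq2\alpha$.

For $(iii)$, associate with an antisymmetric matrix $\xi$ the function
\[
\Gamma_\xi(x,f)=\big((p\odot f)^\top\xi\,p\big)^2,\qquad p=p(x).
\]
Since $p^\top\xi p=0$, it is unchanged when a constant is added to $f$. It is not identically zero if $\xi\neq0$. Apply \eqref{eq:pos} and the same compactness argument to the matrices of unit norm. After adjusting $m_0$ and $\delta_0$, we obtain $\cS\Gamma_\xi\geq c\|\xi\|^2\|f\|^2$ on $\cP$.

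Put the two ratios in \eqref{eq:garb} over their common denominator, which is at most $1$. This gives
\[
V_{W'}-V_W\geq q\kappa\,\E\,\Gamma_\xi\quad\text{on }\cP,\qquad\xi=X'X^\top-XX'^\top .
\]
Since $\xi\one=X'-X$, we have $\|\xi\|^2\geq\|X'-X\|^2/q$. Claim $(iii)$ now follows from \eqref{eq:prop}.~\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}
In this appendix and the next, constants may also depend on $\alpha'$. Condition on the colors of the leaves. The leaf log-likelihoods become independent. Since they lie in $\Omega_0$, their laws change by densities that are bounded below. These laws therefore belong to the weakly compact set $\cR$ of laws on $\Omega_0$ with richness at least $c\alpha'$. It suffices to prove the bound when \eqref{eq:rec} is applied to independent inputs with arbitrary laws in $\cR$.

Fix a smooth probability density $\varphi$ supported in the unit ball of $\HH$. Let $\varphi_r(y)=r^{-n}\varphi(y/r)$, and let $P_r$ denote convolution with $\varphi_r$.

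\subsection{Construction of the Tree}
Choose $k\geq2$ with $2\rho^k\leq1/2$. A \emph{block} is the following finite tree. The first child of its root carries a complete subtree, whose leaves are at depth $k$ in the block. Two of these leaves are called \emph{ports}. The second child carries a finite tree $\mathcal{U}$, chosen below. Any other children are leaves. The log-likelihood at the root of the block is
\begin{equation}\label{eq:block}
\Psi(\Lambda',\Lambda'')+Z,
\end{equation}
where $\Lambda',\Lambda''$ are the port values, $Z$ is the contribution of the second child, and $\Psi$ also depends on the remaining leaves.

As a function of either port, $\Psi$ is a composition of $k$ maps of the form $F(\cdot)+y$, with $y$ bounded. By the change of variables formula, there is a constant $H$, independent of $\mathcal{U}$, with the following property. If $r\leq1$ and $y$ is within distance $1$ of $\Omega_0$, the image of $\varphi_r(\cdot-y)$ under this composition is a smooth density $g$ with $\int\|\nabla g\|\leq H/r$.

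Lemma~\ref{lem:smooth} in Appendix~\ref{app:aux}, with $\varepsilon=1/24$, supplies $\mathcal{U}$ and $r\leq1$ such that $r\int\|\nabla\varphi\|\leq1/4$ and
\begin{equation}\label{eq:gadget}
\|(I-P_r)(g*\zeta)\|_1\leq1/24
\end{equation}
for every such $g$, where $\zeta$ is the law of $Z$.

Let $\cT$ consist of $J$ generations of blocks, with the roots of each generation attached at the ports of the preceding one. A block has bounded size, so for every $J$,
\[
\wt(\cT)\leq C\sum_{j\geq0}(2\rho^k)^j\leq C_1 .
\]

\subsection{A Quadratic Recursion for Roughness}
Define the roughness of a law $\mu$ by $a(\mu)=\|(I-P_r)\mu\|_1$. The joint law of the two independent ports of a block decomposes as
\[
\mu'\times\mu''=P_r\mu'\times\mu''+(I-P_r)\mu'\times P_r\mu''+(I-P_r)\mu'\times(I-P_r)\mu'' .
\]
The image of the first term under $\Psi$ is a mixture of densities to which \eqref{eq:gadget} applies. The image of the second is a signed mixture of such densities, with total mass at most $2$. The third term has norm $a(\mu')a(\mu'')$. Averaging over the remaining leaves, we find that the law $\mu$ of \eqref{eq:block} satisfies
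\begin{equation}
a(\mu)\leq\tfrac18+2\,a(\mu')\,a(\mu'').
\end{equation}
Thus roughness at most $1/4$ passes from the ports to the root of a block.

For the analysis only, add independent noise with density $\varphi$ at the $2^J$ ports of the last generation. Their roughness is then at most $r\int\|\nabla\varphi\|\leq1/4$. Hence the perturbed root value $\Lambda^*$ has roughness at most $1/4$, and for every measurable set $S$,
\begin{equation}\label{eq:smallball}
\mathbb{P}(\Lambda^*\in S)\leq\tfrac14+\|\varphi_r\|_\infty\,\mathrm{vol}(S).
\end{equation}
By contraction, the true root value satisfies $\|\Lambda-\Lambda^*\|\leq C(2\rho^k)^J\leq C2^{-J}$.

Let $\eta=c_2L^{-1/n}$, and choose $J$ so that $\|\Lambda-\Lambda^*\|\leq\eta$. The map $p(\cdot)$ is bi-Lipschitz on $\Omega_0$. If $p(\Lambda)$ is within distance $\eta$ of $\mathcal{C}$, then $\Lambda^*$ therefore lies in a fixed union of $L$ balls of radius $C\eta$. By \eqref{eq:smallball}, this has probability at most $1/4+Cc_2^{\,n}\leq1/2$ for a small constant $c_2$. The mean-square distance to $\mathcal{C}$ is thus at least $\eta^2/2$.~\hfill$\blacksquare$

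\section{Auxiliary Lemma}\label{app:aux}
\begin{lemma}[{\bf Smoothing by a finite tree}]\label{lem:smooth}
For all $H,\varepsilon,r_0>0$ there are $r\in(0,r_0]$ and a finite tree $\mathcal{U}$ with the following property. Let $\theta\in\Theta$, and let the leaves carry independent inputs with laws in $\cR$. Let $\zeta$ be the law of $Z=F(\Lambda)$, where $\Lambda$ is the root value. Then
\[
\|(I-P_r)(g*\zeta)\|_1\leq\varepsilon
\]
for every smooth probability density $g$ with $\int\|\nabla g\|\leq H/r$.
\end{lemma}

We first obtain a small Gaussian component in one direction, and then in all directions. All choices below are uniform over $\theta$ and the input laws.

\subsection{A Gaussian Component in One Direction}
We claim that, for every $\varepsilon'>0$ and all sufficiently small $s>0$, there is a finite tree whose root value admits a coupling
\begin{equation}\label{eq:onedir}
\Lambda=A+s\,\xi\,\omega+e,\qquad\E\|e\|\leq\varepsilon's .
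\end{equation}
Here $A\in\Omega$, $\omega$ is a random unit vector, and $\xi$ is a standard normal scalar independent of $(A,\omega)$.

A \emph{comb} is a finite tree whose internal vertices form a path $0,1,2,\ldots$ from the root. Along this path,
\[
p(\Lambda_j)\propto D_jM\,p(\Lambda_{j+1}),
\]
where the diagonal matrix $D_j$ is determined by the $d-1$ side leaves at $j$. Its diagonal entries are bounded above and below. For $j\geq1$, let $S_j$ be the simplex whose vertices are the normalized columns of $D_0M\cdots D_{j-1}M$. These simplices are nested, contain $p(\Lambda_0)$, and lie in a fixed compact convex subset of the open simplex. By contraction, $\diam S_j\leq C\rho^j$.

For every linear map $Q$ on $\HH$, acting on differences of probability vectors, we have
\begin{align}
\diam(QS_{j+1})&\geq c\,\diam(QS_j),\label{eq:diam}\\
\mathrm{tr}\,\mathrm{Cov}\big(Q\,p(\Lambda_0)\,\big|\,D_0,\ldots,D_{j-1}\big)&\geq c\,\diam(QS_j)^2,\label{eq:var}
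\end{align}
where $c$ does not depend on $Q$ or $j$. To see this, let $w$ be the vector of column sums of $D_0M\cdots D_{j-1}M$, scaled to have largest entry $1$. The product ends in $M$, so all entries of $w$ are at least $\kappa$.

The barycentric coordinates in $S_j$ of the vertices of $S_{j+1}$ are the normalized columns of $\mathrm{diag}(w)D_jM$. They form a matrix with bounded inverse, which gives \eqref{eq:diam}. The barycentric coordinates of $p(\Lambda_0)$ are $p(\Lambda_j+\log w)$. Given all inputs except one side leaf at $j$, this vector has richness at least $c$. Then \eqref{eq:richvar} gives \eqref{eq:var}.

Take a complete tree with $N>1$ leaves and attach a long comb at each leaf. Write its root value as $\Phi(p_1,\ldots,p_N)$, where $p_i$ is the probability vector at the top of comb $i$. On the compact set above, the first two derivatives of $\Phi$ and the inverses $(\partial_i\Phi)^{-1}$ are bounded in terms of $N$.

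Reveal $D_0,\ldots,D_{j_0-1}$ in every comb. Let $Q_i$ be the value of $\partial_i\Phi$ at the barycenters of the simplices $S^{(i)}_{j_0}$. If $j_0=j_0(N)$ is large, then on the product of these simplices,
\begin{equation}\label{eq:lin}
\|\partial_i\Phi\,Q_i^{-1}-I\|\leq1/N .
\end{equation}
Continue to reveal comb $i$ until the first index $j\geq j_0$ with $\diam(Q_iS_j^{(i)})\leq\eta$. By \eqref{eq:diam}, if $\eta$ is small in terms of $N$, this index exceeds $j_0$ and the diameter at stopping is at least $c\eta$. The stopping index is bounded in terms of $N$ and $\eta$, and we make the combs longer than this bound.

Condition on everything revealed. Let $\bar p_i$ be the conditional mean of $p_i$, and put $Y_i=Q_i(p_i-\bar p_i)$. The $Y_i$ are conditionally independent and centered. They satisfy $\|Y_i\|\leq\eta$ and, by \eqref{eq:var}, $\E\|Y_i\|^2\geq c_3\eta^2$, where $c_3$ does not depend on $N$. By \eqref{eq:lin},
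\[
\Big\|\Phi(p)-\Phi(\bar p)-\sum_iY_i\Big\|\leq\eta .
\]
The vector $\sum_iY_i/(\eta\sqrt N)$ is within Wasserstein-$1$ distance $o(1)$ of the centered Gaussian with the same covariance, uniformly as $N\to\infty$. This follows from Lindeberg's theorem along subsequences on which the covariances converge, since the second moments are bounded.

Put $s=\eta\sqrt{c_3N/n}$. The conditional covariance of $\sum_iY_i$ has an eigenvalue of at least $s^2$, with a unit eigenvector $\omega$. The corresponding Gaussian can be written as $s\xi\omega+G'$, where $G'$ is a conditionally centered Gaussian independent of $\xi$. Let $A$ be the projection of $\Phi(\bar p)+G'$ onto $\Omega$. Since $\Phi(\bar p)\in\Omega_0$, the projection moves this point by at most $\|G'\|^2$, whose mean is $O(s^2)$. The total mean error is $o(1)\,s+O(s^2)$. Choosing first $N$ large and then $\eta$ small proves \eqref{eq:onedir}.

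\subsection{Spanning All Directions}
Consider a finite tree with some leaves marked. Each marked leaf $i$ carries a pair $(A_i,\omega_i)$, with any law on the product of $\Omega$ and the unit sphere. Each unmarked leaf carries an input with a law in $\cR$. All leaves are independent. Let $\Phi$ be the root value with inputs $A_i$ at the marked leaves, and define
\[
\Sigma=\sum_{i\text{ marked}}(\partial_i\Phi\,\omega_i)(\partial_i\Phi\,\omega_i)^\top .
\]
We construct trees for which $\Sigma$ has rank at least $j$ with positive probability, for all such laws. A single marked leaf works for $j=1$.

Given the tree for $j<n$, attach it at the first child of a new root. Give the second child one marked leaf and $d-1$ unmarked leaves. Any other children of the root are unmarked leaves. Condition on all inputs except the input $\Lambda$ at one unmarked sibling of the new marked leaf. Let $U$ be the span, at the new root, of the old directions. It is now fixed, and it has dimension at least $j$ with positive probability.

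If $U\neq\HH$, choose a nonzero $\ell\perp U$. The new direction has the form $F'(F(\Lambda)+y)f$, where $y$ and $f\neq0$ are fixed. The vector $F(\Lambda)+y$ has positive richness. By \eqref{eq:twist}, the new direction is not orthogonal to $\ell$ with positive probability. This completes the induction.

For the tree with $j=n$, the mean of the smallest eigenvalue of $\Sigma$ on $\HH$ is positive. It is a continuous function of $\theta$ and the input laws, which range over a compact set. Since $\Sigma$ is bounded, it follows that $\mathbb{P}(\Sigma\geq cI)\geq c$ uniformly.

Attach many independent copies of this tree at the leaves of a complete tree, and apply $F$ to its root value. From now on, let $\Phi$ and $\Sigma$ refer to this output. The derivative from the root of each copy to the output has a bounded inverse. With enough copies, there is therefore $\lambda=\lambda(\varepsilon)>0$ such that
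\begin{equation}\label{eq:fullrank}
\mathbb{P}(\Sigma\geq\lambda I)\geq1-\varepsilon/8 .
\end{equation}

\subsection{Completion of the Proof}
Form $\mathcal{U}$ by attaching a tree satisfying \eqref{eq:onedir} at every marked leaf, with independent couplings. Taylor's formula gives
\[
Z=Z_0+e,\qquad Z_0=\Phi+s\sum_i\xi_i\,\partial_i\Phi\,\omega_i,\qquad\E\|e\|\leq C_\varepsilon(\varepsilon's+s^2).
\]
The constants $C_\varepsilon$ and $\lambda$ do not depend on $\varepsilon'$ or $s$. Given the pairs $(A_i,\omega_i)$ and the unmarked inputs, $Z_0$ is Gaussian with covariance $s^2\Sigma$. On the event in \eqref{eq:fullrank}, a shift of length at most $r$ changes this Gaussian law by at most $r/(s\sqrt\lambda)$ in the norm $\|\cdot\|_1$.

Set $r=\varepsilon s\sqrt\lambda/4$. The law $\zeta_0$ of $Z_0$ then satisfies $\|(I-P_r)\zeta_0\|_1\leq\varepsilon/2$. In addition,
\[
\|g*\zeta-g*\zeta_0\|_1\leq\frac Hr\,\E\|e\|\leq\frac{4HC_\varepsilon(\varepsilon'+s)}{\varepsilon\sqrt\lambda}.
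\]
Choose $\varepsilon'$ and then $s$ so that this is at most $\varepsilon/4$ and $r\leq r_0$. Since $I-P_r$ has norm at most $2$ and commutes with convolution, the lemma follows.~\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:KS}}\label{app:KS}
We combine the linear statistic of~\cite{KS} with standard unbiased rounding. We may assume that $L$ is large. Here $\|\cdot\|_2$ and $\|\cdot\|_4$ are moment norms under the uniform prior. Let $K=(32q)^{1/4}$. At each level we maintain a real message $Y$, with at most $L$ values, such that
\begin{equation}\label{eq:inv}
\E Y=0,\qquad\|Y\|_2\leq1,\qquad\|Y\|_4\leq K,\qquad\|g(\sigma)\|_2=1/L,
\end{equation}
where $g(a)=\E[Y|\sigma=a]$. At a leaf, a suitably biased sign satisfies these conditions.

For a parent with color $\sigma$, put $S=d^{-1/2}\sum_iY_i$. Given $\sigma$, the $Y_i$ are independent, with mean $\theta g(\sigma)=O(1/L)$ and second moment at most $q$. Expanding the powers gives
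\[
\E[S|\sigma]=\sqrt d\,\theta g(\sigma),\qquad\E S^2\leq1+d/L^2,\qquad\E S^4\leq K^4/d+3q+C/L\leq(0.9K)^4 .
\]
Let $L'=\lfloor L/2\rfloor$, and use the grid of points $j/(L'-|j|)$ for integers $|j|<L'$. The gap containing a point $s$ has length at most $5(1+|s|)^2/L$. Clip $S$ to absolute value at most $L/100-1$, and round it without bias to an adjacent grid point $Q$. Then $|Q|\leq1.05|S|+0.05$, and the fourth moment bound gives
\[
\|Q\|_4\leq0.97K,\qquad\E Q^2\leq1+C_2/L^2,\qquad|\E[Q-S|\sigma]|\leq C/L^3 .
\]
Thus $Y'=(Q-\E Q)/\sqrt{1+C_2/L^2}$ satisfies the first three conditions in \eqref{eq:inv}. Moreover,
\[
\|\E[Y'|\sigma]\|_2\geq\frac{\sqrt d\,\theta/L-C/L^3}{\sqrt{1+C_2/L^2}}\geq\frac1L
\]
whenever $\sqrt d\,\theta\geq1+C_3/L^2$, for a large constant $C_3$. Replace $Y'$, with a suitable probability, by an independent sample from its marginal law. This makes the last condition in \eqref{eq:inv} an equality and preserves the others.

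At the root, $L^{-2}=\E[Yg(\sigma)]=\E[Y\langle g,X-u\rangle]\leq\sqrt{q\chi}/L$. Hence $\chi\geq1/(qL^2)$ at every height, and reconstruction is possible.~\hfill$\blacksquare$

\end{document}
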